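# Covering Numbers and Phase Transitions in Noncommutative Glivenko–Cantelli Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be any bounded set of observables on a $D$-dimensional quantum system. We determine the cost of estimating all their expectations in an unknown state to accuracy $\varepsilon$, with probability $2/3$. The cost is measured either in copies of the state, or in applications of a unitary which prepares it and of the inverse of that unitary. Both answers are expressed through covering numbers of the symmetric convex hull of $F$. They are sharp up to absolute constants in the accuracy and factors polylogarithmic in $D$ and in the answer itself. When the operator norm entropy of the hull is of order $\varepsilon^{-p}$, the two exponents are $\max\{2,p\}$ and $\max\{1,p\}$. The main tool is a variance-sensitive learning theorem, which also shows that $\tilde O(\varepsilon^{-2}\log M\log D)$ copies suffice for $M$ observables of norm at most one. Joint measurements are allowed, and running time is not bounded.

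## 1 Introduction

The quantitative Glivenko–Cantelli problem asks how many observations are needed to estimate the means of all the functions in a class. Mendelson [23] analyzed it through covering numbers and Rademacher averages. He showed that if the fat-shattering dimension grows like $\varepsilon^{-p}$, then the sample complexity is $\varepsilon^{-\max\{2,p\}}$, up to logarithms. Thus, there is a phase transition at $p=2$.

Here we replace functions by Hermitian $D\times D$ matrices, called *observables*. The measure is replaced by a *state*, that is, a positive semidefinite matrix $\rho$ of trace one. Given a class $F$, one has to produce numbers $a(O)$ such that, for every $\rho$,

$$\Pr\Big\{\sup_{O\in F}|a(O)-\operatorname{tr}\rho O|\le\varepsilon\Big\}\ge\frac23. \tag{1.1}$$

Let $S(\varepsilon)$ be the number of copies of $\rho$ this requires. Let $Q(\varepsilon)$ be the number of queries required when one may apply a unitary preparing $\rho$, and its inverse. Noncommuting observables have no common empirical measure, so symmetrization is unavailable and an estimator has to be constructed.

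Several cases are understood. These include estimation of the entire state in trace norm from copies [17, 27] and in operator norm from queries [5]. For classical random vectors, Cornelissen, Hamoudi and Jerbi [13] found the query complexity in the Euclidean norm up to logarithms, and left other norms open in that model.

For a class of $M$ observables, (1.1) is Aaronson's shadow tomography problem [2]. Bădescu and O'Donnell [8] solved it with $\tilde O(\varepsilon^{-4}\log^2M\log D)$ copies. Other bounds are $\tilde O(\sqrt M/\varepsilon^2)$ copies [30] and $\tilde O(\sqrt M/\varepsilon)$ queries [18]. Sharper results, including ones adapted to the given class, are known when $\varepsilon$ is small in terms of $D$ [11, 12].

Our goal is an answer for every class and every accuracy. Subtracting multiples of the identity does not change the problem, so we assume that the members of $F$ are traceless. Let $K$ be the closed symmetric convex hull of $F$. Write $\|\cdot\|$ for the operator norm, and

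$$\|O\|_\sigma=\big(\operatorname{tr}\sigma O^2-(\operatorname{tr}\sigma O)^2\big)^{1/2}$$

for the standard deviation in the state $\sigma$. With $N$ denoting covering numbers, put

$$H_\infty(t)=\log N(t,K,\|\cdot\|),\qquad H_2(t)=\sup_\sigma\log N(t,K,\|\cdot\|_\sigma),$$

$$A(\varepsilon)=\sup_{t\ge\varepsilon}\frac{t^2}{\varepsilon^2}H_2(t),\qquad B(\varepsilon)=\sup_{t\ge\varepsilon}\frac t\varepsilon H_\infty(t).$$

**Theorem 1.1** *There are absolute constants $c,C$ such that the following holds for every $D\ge2$, every nonempty bounded class $F$ of traceless observables and every $\varepsilon>0$.*

1. *If $m=B(\varepsilon/22)$, then*
$$c\,\frac{B(32\varepsilon)}{\log^2D}\le Q(\varepsilon)\le Cm\log^{16}(2+mD).$$

2. *If $m=A(\varepsilon/5)+B(\varepsilon/5)$, then*
$$c\Big(\frac{A(32\varepsilon)}{\log D}+\frac{B(32\varepsilon)}{\log^2D}\Big)\le S(\varepsilon)\le Cm\log D\,\log^9(2+m\log D).$$

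Note that $\log_2 D$ is the number of qubits. The parameter $A$ is the analogue of the classical complexity. The parameter $B$ governs queries, and we show that it cannot be omitted from the estimate on copies either.

We proceed as follows. In section 3 we learn a state $\sigma$ which agrees with $\rho$ on a family of tests, where the family may depend on $\sigma$ itself. Chaining then gives the upper bound on $S$. In section 4 we use Gaussian averages to split the class, for each $\sigma$, into two parts. One has small variances in $\sigma$, and the other can be estimated from $n$ queries at the rate $1/n$. Section 5 combines the two estimates, proves the lower bounds and locates the phase transitions.

## 2 Preliminaries

Absolute constants are denoted by $c$ and $C$, and their values may vary. $N(t,G,d)$ is the least number of closed balls of radius $t$, with arbitrary centers, which cover $G$. A set is *$t$-separated* if its pairwise distances exceed $t$. The operator norm unit ball of the observables is $\mathbb B$. Inequalities between matrices refer to the semidefinite order. On a tensor power, $X^{(k)}$ denotes $X$ acting on the $k$-th factor.

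**Definition 2.1** *$S(\varepsilon)$ is the least $n$ for which some measurement of $\rho^{\otimes n}$ achieves (1.1) for all $\rho$.*

*A preparation of $\rho$ is a unitary $W$ on $\mathbb C^D\otimes\mathbb C^r$ which maps a fixed unit vector $e_0$ to a vector whose reduced state on $\mathbb C^D$ is $\rho$. A query is an application of $W$ or $W^{-1}$, possibly controlled. $Q(\varepsilon)$ is the least $n$ such that, for every $r$, some procedure with at most $n$ queries achieves (1.1) for all states and all their preparations. The workspace and the operations between queries are unrestricted.*

One query produces one copy, so $Q\le S$. The probability $2/3$ can be raised to $1-\delta$ by repeating $C\log(1/\delta)$ times and taking the median for each $O$.

We use three facts of matrix analysis [10]:

- The logarithm is operator monotone.
- The functions $x^2$ and $x\log x$ are operator convex.
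- The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ holds for Hermitian $X,Y$.

For $V\subset\mathbb R^N$ let $\ell(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. Linear contractions do not increase $\ell$. The next result consists of Sudakov's inequality and its dual [20].

**Theorem 2.2** *For every bounded $V\subset\mathbb R^N$, every seminorm $|\cdot|_*$ and every $t>0$,*
$$\log N(t,V,\ell_2)\le C\,\ell(V)^2/t^2,\qquad \log N(t,B_2^N,|\cdot|_*)\le C(\mathbb E|g|_*)^2/t^2.$$

We also need Pisier's estimate of the $K$-convexity constant [28].

**Theorem 2.3** *If $E$ is a normed space of dimension $k$ and $f:\mathbb R^N\to E$ is measurable with $\|f\|_E\le1$, then*
$$\mathbb E\Big\|\sum_ig_i\,\mathbb E[g_if(g)]\Big\|_E\le C\log(2k).$$

**Theorem 2.4** [31] *Let $U_i$ be observables with $\sum U_i^2\le I$, and let $\xi_i$ be independent standard Gaussian or Rademacher variables. Then $\Pr\{\|\sum\xi_iU_i\|\ge a\}\le2De^{-a^2/2}$. In particular, $\mathbb E\|\sum\xi_iU_i\|\le C\sqrt{\log D}$.*

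A unitary *encodes* an operator $H$ if $H$ is its compression to the subspace on which its auxiliary registers are in their initial state.

**Theorem 2.5** [16, 21] *If a unitary encodes a Hermitian operator $H$, then $e^{itH}$ can be implemented with error $\delta<1/2$ by $C(|t|+\log(1/\delta))$ controlled applications of that unitary and its inverse.*

## 3 The Learning Theorem and its applications

We begin by selecting an observable of nearly maximal expectation. The measurement is a square-root version of the exponential mechanism [22], and the proof compares it with the measurement that omits one copy. Connections between privacy and gentle measurements were developed in [4]. The important point is that the cost is nearly linear in $\log M$, whereas that of the threshold search of [8] is quadratic.

**Lemma 3.1** *Let $Y_1,\dots,Y_M$, $M\ge2$, be observables of norm at most one in any finite dimension, and let $0<\delta<1/2$. Using $C\log M\log\log(3M)\log^2(1/\delta)$ copies of a state $\omega$, one can find, with probability at least $1-\delta$, an index $i$ such that*
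$$\operatorname{tr}\omega Y_i\ge\max_j\operatorname{tr}\omega Y_j-\tfrac1{10}.$$

**Proof:** Denote the maximum by $y$, and fix $n$ and $\beta>0$. For $0\le t\le1$ set

$$S_i(t)=\sum_{k<n}Y_i^{(k)}+tY_i^{(n)},\qquad \Gamma_tv=\big(e^{\beta S_i(t)/2}v\big)_{i\le M}.$$

The operator $\Gamma_t$ maps the $n$-fold tensor power into a direct sum of $M$ copies of it. Write $\Gamma_t=V_tP_t$, where $V_t$ is an isometry and $P_t=(\sum_ie^{\beta S_i(t)})^{1/2}$. Put

$$Y=\bigoplus_iY_i^{(n)},\qquad f(t)=\operatorname{tr}\big(\omega^{\otimes n}V_t^*YV_t\big).$$

Our measurement applies $V_0$ and reads the index $i$ of the summand. Since $V_0$ acts trivially on the last copy, $f(0)=\mathbb E\operatorname{tr}\omega Y_i$.

To estimate $f(1)$, let $E_i=e^{\beta S_i(1)}$. By operator convexity and monotonicity, for every $j$,

$$P_1^{-1}\Big(\sum_iE_i\log E_i\Big)P_1^{-1}\ge\log(P_1^2/M)\ge\beta S_j(1)-\log M.$$

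By symmetry among the copies, the left side has expectation $\beta nf(1)$. Hence $f(1)\ge y-(\log M)/(\beta n)$.

Next, we differentiate in $t$. We have $\Gamma'=\frac\beta2Y\Gamma$. With $Z=V^*YV$ this gives $(P^2)'=\beta PZP$ and

$$V'=\tfrac\beta2YV-VP'P^{-1}.$$

Work in an eigenbasis of $P$, with eigenvalues $p_a$, and set $x_{ab}=\log(p_a/p_b)$. Then

$$(P'P^{-1})_{ab}=\frac{\beta p_a}{p_a+p_b}Z_{ab}=\frac\beta2\Big(1+\tanh\frac{x_{ab}}2\Big)Z_{ab}.$$

The spectrum of $\log P$ lies in an interval of length $\beta n$ and $\|Z\|\le1$, so $\|[\log P,Z]\|\le\beta n$. Therefore, for $u\ge0$, the matrix

$$\big(\sin(ux_{ab})Z_{ab}\big)_{a,b}=\frac{P^{iu}ZP^{-iu}-P^{-iu}ZP^{iu}}{2i}$$

has norm at most $\min\{1,u\beta n\}$. The identity

$$\tanh\frac x2=2\int_0^\infty\frac{\sin ux}{\sinh\pi u}\,du$$

now yields $\|V'\|\le C\beta\log(2+\beta n)$. Since $|f'|\le2\|V'\|$,

$$\mathbb E\operatorname{tr}\omega Y_i\ge y-\frac{\log M}{\beta n}-C\beta\log(2+\beta n).$$

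Take $\beta n=80\log M$ and $n=\lceil C\log M\log\log(3M)\rceil$. The expected deficit is then at most $1/40$, so the deficit is at most $1/20$ with probability at least $1/2$.

Repeat the measurement $\lceil\log_2(2/\delta)\rceil$ times. Estimate the mean of each candidate to within $1/40$ on $C\log(1/\delta)$ fresh copies, and return the best one. ∎

The second lemma converts the concavity of the logarithm into a bound on variances.

**Lemma 3.2** *Let $0<\mu\le1/2$, and suppose that $\mu I\le\sigma,\sigma'\le I$. Then*
$$(\log\sigma'-\log\sigma)^2\le24\log(1/\mu)\Big(\log\frac{\sigma+\sigma'}2-\frac{\log\sigma+\log\sigma'}2\Big)+2\mu^2I.$$

**Proof:** Let $J$ be the expression in large parentheses. For $s\ge0$ put $U=(\sigma+s)^{-1}$, $V=(\sigma'+s)^{-1}$ and $Y_s=U-V$. The arithmetic and harmonic means satisfy

$$\frac{U+V}2-2(U^{-1}+V^{-1})^{-1}=\frac12Y_s(U+V)^{-1}Y_s\ge\frac{\mu+s}4Y_s^2.$$

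Using $\log x=\int_0^\infty\big((1+s)^{-1}-(x+s)^{-1}\big)ds$, we obtain

$$\log\sigma'-\log\sigma=\int_0^\infty Y_s\,ds,\qquad J\ge\frac14\int_0^\infty(\mu+s)Y_s^2\,ds.$$

Split the first integral at $1/\mu$ into $X_1+X_2$. Since $\|Y_s\|\le s^{-2}$, we have $\|X_2\|\le\mu$. Operator convexity of the square, applied with weight $(\mu+s)^{-1}$, gives $X_1^2\le4\log(1+\mu^{-2})J$. The claim follows from $(X_1+X_2)^2\le2X_1^2+2X_2^2$. ∎

The next proof uses matrix multiplicative updates, as in [3]. Rather than choosing the updates one at a time, we choose whole sequences of them by penalized likelihood, in the spirit of [9]. The use of midpoints to obtain fast rates is familiar from aggregation [7]. A related improvement in the dependence on the accuracy was obtained for classical private query release in [15].

**Theorem 3.3** *Let $0<\lambda\le1/2$. Suppose that for every invertible state $\sigma$ and every integer $j\ge1$ we are given a set $\mathcal T_j(\sigma)\subset\mathbb B$ of at most $e^j$ observables. Using*
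$$C\,\frac{\log D}\lambda\,\log^7\Big(2+\frac{\log D}\lambda\Big)$$
*copies of $\rho$, one can find an invertible state $\sigma$ such that, with probability at least $9/10$,*
$$\operatorname{tr}X(\rho-\sigma)\le\operatorname{tr}\sigma X^2+\lambda j\qquad\text{for all }j\text{ and all }X\in\mathcal T_j(\sigma). \tag{3.1}$$

**Proof:** Set

$$\tau=\lambda/4,\quad \mu=\tau/D,\quad b=\log(1/\mu),\quad R=\lceil\log_2(4b/\lambda)\rceil,\quad \delta=\lambda/(4R).$$

A *program* starting from a state is a finite, possibly empty, sequence of steps of two kinds.

- A *tilt* by $X\in\mathcal T_j(\sigma)$ costs $j$. It replaces the current state $\sigma$ by
$$(1-\tau)\frac{e^{\log\sigma+X}}{\operatorname{tr}e^{\log\sigma+X}}+\mu I.$$
- An *average* costs $1$. It replaces the current state by its midpoint with a state already visited by the program, which may be the initial one.

Both steps preserve the inequality $\sigma\ge\mu I$. If a program $w$ leads from $\sigma$ to $\sigma_w$, let $|w|$ be its total cost, and define its *gain* by

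$$\gamma(w)=\operatorname{tr}\rho X_w,\qquad X_w=\log\sigma_w-\log\sigma.$$

Costs and gains add under concatenation, and every gain is at most $b$.

We construct states $\sigma_0=I/D,\sigma_1,\dots,\sigma_R$ such that

$$\gamma(w)\le r\delta|w|+2^{-r}b\qquad\text{for every program }w\text{ starting from }\sigma_r. \tag{3.2}$$

This holds for $r=0$. Assume that it holds for some $r<R$, and put

$$\Delta=2^{-r}b>\lambda/4,\qquad J=\Delta/\delta>1,\qquad v(w)=\gamma(w)-(r+1)\delta|w|.$$

By (3.2), $v(w)\le\Delta-\delta|w|$, while the empty program has value $0$. Hence $v^*=\sup_wv(w)$ belongs to $[0,\Delta]$ and is attained in the set $\mathcal P$ of programs of cost at most $J$. A step of cost $j$ in such a program can be chosen in at most $(e+J)^j$ ways, and there are at most $2^J$ sequences of costs. Since $J\le R2^R$, it follows that $\log|\mathcal P|\le CJR$.

Take $w\in\mathcal P$ and append to it the average with $\sigma_r$. By (3.2), the resulting program has gain at most $\Delta+r\delta(J+1)\le2R\Delta$. Lemma 3.2 gives

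$$\operatorname{tr}\rho X_w^2\le24b\big(2R\Delta-\gamma(w)/2\big)+2\mu^2\le Cb\big(R\Delta+|v(w)|\big). \tag{3.3}$$

Let $k=\lceil C_1bR/\Delta\rceil$, where $C_1$ is a large absolute constant, and let $\chi$ be the truncation to $[-\Delta,\Delta]$. On $k$ copies define

$$Y_w=\chi\Big(\frac1k\sum_{i\le k}X_w^{(i)}-(r+1)\delta|w|\,I\Big).$$

In the state $\rho^{\otimes k}$, the argument of $\chi$ has mean $v(w)$, and its variance is at most $1/k$ times the right side of (3.3). We claim that

$$\big|\operatorname{tr}\rho^{\otimes k}Y_w-\max\{v(w),-\Delta\}\big|\le\Delta/10.$$

Indeed, if $v(w)\ge-2\Delta$, the standard deviation is at most $\Delta/10$, and $\chi$ is a contraction. If $v(w)<-2\Delta$, Chebyshev's inequality shows that the argument exceeds $-\Delta$ with probability at most $CbR/(k\Delta)\le1/20$.

Apply lemma 3.1 to the observables $Y_w/\Delta$ and the state $\rho^{\otimes k}$, using fresh copies and failure probability $1/(10R)$. When it succeeds, it returns $w$ with $v(w)\ge v^*-\Delta/2$. Set $\sigma_{r+1}=\sigma_w$. For every program $w'$ starting from this state, concatenation gives $v(w)+v(w')\le v^*$. Thus $v(w')\le\Delta/2$, which is (3.2) for $r+1$.

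Each stage uses at most $CkJR^3\le CbR^5/\lambda$ copies. The total is at most $CbR^6/\lambda$, which is within the stated bound.

Finally, let $\sigma=\sigma_R$ and $X\in\mathcal T_j(\sigma)$. By the Golden–Thompson inequality, and since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\log\operatorname{tr}e^{\log\sigma+X}\le\operatorname{tr}\sigma X+\operatorname{tr}\sigma X^2.$$

By monotonicity of the logarithm, the tilt by $X$ has gain at least $\operatorname{tr}X(\rho-\sigma)-\operatorname{tr}\sigma X^2-\lambda/2$. By (3.2), its gain is at most $\lambda j/4+\lambda/4$. This proves (3.1). ∎

### 3.1 Covering estimates

**Theorem 3.4** *Let $\varepsilon>0$ and $m\ge1$. Suppose that for every invertible state $\sigma$ we are given a set $G_\sigma$ of observables which contains $0$ and satisfies, for all $t\ge\varepsilon$,*
$$\log N(t,G_\sigma,\|\cdot\|_\sigma)\le m\varepsilon^2/t^2,\qquad \log N(t,G_\sigma,\|\cdot\|)\le m\varepsilon/t.$$
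*Using $Cm\log D\log^9(2+m\log D)$ copies of $\rho$, one can find an invertible state $\sigma$ such that, with probability at least $9/10$,*
$$\sup_{X\in G_\sigma}|\operatorname{tr}X(\rho-\sigma)|\le5\varepsilon.$$

**Proof:** We may assume that $m$ is a power of two. Fix $\sigma$. For $j=\frac12,1,2,\dots,m$, intersect the two covers to partition $G_\sigma$ into at most $e^{2j}$ cells. The cells have diameter at most $2\varepsilon\sqrt{m/j}$ in $\|\cdot\|_\sigma$, and at most $2\varepsilon m/j$ in $\|\cdot\|$. Let $\pi_jX$ be a fixed member of the cell of $X$. For $j=\frac12$ each cover consists of a single ball, so we take $\pi_{1/2}X=0$.

For $j\ge1$ there are at most $e^{3j}$ links $Z=\pi_jX-\pi_{j/2}X$, and they satisfy

$$\|Z\|_\sigma\le5\varepsilon\sqrt{m/j},\qquad\|Z\|\le6\varepsilon m/j.$$

Put

$$\kappa=\frac1{5\log_2(2m)},\qquad\theta_j=\frac{\kappa j}{12\varepsilon m},\qquad\lambda=\frac{\kappa^2}{24m}.$$

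Let $\mathcal T_{4j}(\sigma)$ consist of the observables $\pm\theta_j\big(Z-(\operatorname{tr}\sigma Z)I\big)$, and let the other families be empty. For the state produced by theorem 3.3, every link satisfies

$$|\operatorname{tr}Z(\rho-\sigma)|\le\theta_j\|Z\|_\sigma^2+\frac{4j\lambda}{\theta_j}\le\Big(\frac{25}{12}+2\Big)\kappa\varepsilon.$$

The sum over all levels is at most $\varepsilon$. The remainder $X-\pi_mX$ has norm at most $2\varepsilon$, so it contributes at most $4\varepsilon$. ∎

**Corollary 3.5** *If $F$ consists of $M\ge2$ observables of norm at most one, and $0<\varepsilon<1$, then*
$$S(\varepsilon)\le Cn_0\log^9(2+n_0),\qquad n_0=\frac{\log M\log D}{\varepsilon^2}.$$

**Proof:** Apply theorem 3.4 at accuracy $\varepsilon/5$, with $G_\sigma=F\cup\{0\}$ and $m=25\varepsilon^{-2}\log(M+1)$. ∎

When $D$ is large, some classes require $c\,\varepsilon^{-2}\log M$ copies [2]. Hence the powers of $\log M$ and $1/\varepsilon$ in the corollary cannot be lowered.

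## 4 Averaging Techniques

Throughout this section, fix $\varepsilon>0$ and an integer $m\ge\max\{2,B(\varepsilon)\}$. Put $L=\log(mD)$ and $N=D^2$. Since $H_\infty(2m\varepsilon)\le1/2$ and $K$ is symmetric, $K\subset2m\varepsilon\mathbb B$.

Since $H_\infty(\varepsilon)\le m$, there is a symmetric set $T\subset K$ which contains $0$, has at most $e^{2m}$ elements, and is a $2\varepsilon$-net of $K$ in the operator norm. Set $K_0=\operatorname{conv}T$.

For an invertible state $\omega$, let $L_2(\omega)$ be the $N$-dimensional real space of observables, with the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}\omega XY$.

### 4.1 Gaussian vectors in the convex hull

The first lemma extends the covering estimate below the scale $\varepsilon$. It is a form of the geometric lemma of Milman and Szarek [25], and it has a short proof because we can afford a factor of $L$.

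**Lemma 4.1** *For every invertible $\omega$ and $1\le i\le N$, the set $K_0$ can be covered in $L_2(\omega)$ by $e^{3i}$ balls of radius*
$$r_i=CL\varepsilon\max\{m/i,\sqrt{m/i}\}.$$

**Proof:** For $i\le m$ this follows from $H_\infty(m\varepsilon/i)\le i$. For $i>m$ define

$$T'=\Big\{\frac{X+Y}2-Z:\ X,Y,Z\in T\Big\}\cap2\varepsilon\mathbb B.$$

The midpoint of two elements of $T$ belongs to $K$, and hence to $T+T'$. By induction, every average of $2^l$ elements of $T$ belongs to $T+l\operatorname{conv}T'$.

By random sampling, every point of $K_0$ is within distance $2m\varepsilon2^{-l/2}$ in $L_2(\omega)$ of such an average. For some $l\le CL$ this distance is at most $\varepsilon/D\le\varepsilon\sqrt{m/i}$.

Since $|T'|\le e^{6m}$, we have $\ell(\operatorname{conv}T')=\ell(T')\le C\varepsilon\sqrt m$ in $L_2(\omega)$. By theorem 2.2, $\operatorname{conv}T'$ is covered by $e^i$ balls of radius $C\varepsilon\sqrt{m/i}$. Altogether we use $e^{2m+i}\le e^{3i}$ balls. ∎

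Let $\mathcal A$ be the set of $N$-tuples $\alpha=(\alpha_i)$ of the form

$$\alpha_i=\mathbb E[g_if(g)],\qquad f:\mathbb R^N\to K_0\ \text{measurable}.$$

This set is convex and invariant under orthogonal changes of coordinates in $\mathbb R^N$. It is compact, by weak compactness of the set of functions $f$. Let $s_1\ge\dots\ge s_N$ be the singular values of the map $y\mapsto\sum y_i\alpha_i$ from $\mathbb R^N$ to $L_2(\omega)$.

**Lemma 4.2** *Put $h=CL^2m\varepsilon$. For all $\alpha\in\mathcal A$, all invertible $\omega$ and all $i$,*
$$s_i\le h\max\{i^{-3/2},\,m^{-1/2}i^{-1}\}.$$

**Proof:** Apply theorem 2.3 in the space whose unit ball is $K_0$. With probability at least $1/2$, we have $\sum g_j\alpha_j\in CLK_0$.

Assume that $s_i>0$, and project onto the first $i$ singular directions. The projected Gaussian vector has density at most $s_i^{-i}$, and a ball of radius $r$ has volume at most $(Cr/\sqrt i)^i$. By lemma 4.1,

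$$\frac12\le e^{3i}\Big(\frac{CLr_i}{s_i\sqrt i}\Big)^i,$$

and the claim follows. ∎

### 4.2 The decomposition theorem

The following result is in the spirit of Milman and Pisier [24]. The exponent $2/3$ in its proof comes from the factorization argument of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [14].

**Theorem 4.3** *For every invertible state $\sigma$ there are observables $U_1,\dots,U_N$ and a linear map $z$ from the observables to $\mathbb R^N$ such that*
$$\sum_iU_i^2\le I,\qquad\ell(z(T))\le CL^{7/2}m\varepsilon.$$
*Moreover, the class $G_\sigma=\{O-\sum_iz_i(O)U_i:O\in T\}$ satisfies, for every $t\ge2\varepsilon$,*
$$\log N(t,G_\sigma,\|\cdot\|_\sigma)\le CL^6m\varepsilon^2/t^2,\qquad\log N(t,G_\sigma,\|\cdot\|)\le CL^4m\varepsilon/t.$$

**Proof:** Put $\eta=hm^{-3/2}$. Over all $\alpha\in\mathcal A$ and all states $\nu$, maximize

$$\Phi(\alpha,\nu)=\sum_{i\le N}(s_i+\eta)^{2/3},$$

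where the singular values are computed for $\omega=(\sigma+\nu)/2$. Fix a maximizing pair. After a rotation, $\alpha_i=s_ie_i$ for an orthonormal basis $(e_i)$ of $L_2(\omega)$.

Write $d_i=(s_i+\eta)^{-1/3}$. By lemma 4.2,

$$s_id_i\le\min\{s_i^{2/3},s_i\eta^{-1/3}\}\le h^{2/3}/i.$$

Hence $\sum_is_id_i\le\Lambda$, where $\Lambda=Ch^{2/3}L$.

First, vary $\alpha$. Given $\beta\in\mathcal A$, let $M_u$ be the matrix of $(1-u)\alpha+u\beta$ in the basis $(e_i)$, for $0\le u\le1$. Since $s_i(M_u+\eta I)\le s_i(M_u)+\eta$, we have

$$\operatorname{tr}|M_u+\eta I|^{2/3}\le\Phi(\alpha,\nu),$$

with equality at $u=0$. The left side is differentiable at $0$, because $M_0+\eta I$ is positive definite. Its derivative is nonpositive, so $\sum_id_i\langle e_i,\beta_i\rangle\le\Lambda$. Choose the function defining $\beta$ to attain the following maximum. We obtain

$$\mathbb E\max_{O\in T}\sum_ig_id_i\langle e_i,O\rangle\le\Lambda. \tag{4.1}$$

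Next, vary $\nu$. The nonzero numbers $s_i^2$ are the eigenvalues of the Gram matrix of the nonzero $\alpha_i$. This matrix is affine in $\nu$, and it stays positive definite because $\sigma$ is invertible. The derivative of $\Phi$ in the direction $\nu'-\nu$ is therefore $\frac16\operatorname{tr}(\nu'-\nu)Z$, where

$$Z=\sum_is_id_ie_i^2.$$

This derivative is nonpositive for every state $\nu'$. Hence

$$\|Z\|=\operatorname{tr}\nu Z\le2\operatorname{tr}\omega Z\le2\Lambda. \tag{4.2}$$

Define

$$U_i=(2\Lambda)^{-1/2}s_id_i^2e_i,\qquad z_i(O)=(2\Lambda)^{1/2}d_i\langle e_i,O\rangle.$$

Since $s_i^2d_i^4\le s_id_i$, (4.2) gives $\sum U_i^2\le I$. By (4.1), $\ell(z(T))\le E$, where $E=\sqrt2\Lambda^{3/2}\le CL^{7/2}m\varepsilon$.

The remainder is

$$O-\sum_iz_i(O)U_i=\sum_i\frac\eta{s_i+\eta}\langle e_i,O\rangle e_i.$$

Since $\eta/(s_i+\eta)\le\eta^{1/3}d_i$, contraction and (4.1) show that in $L_2(\omega)$,

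$$\ell(G_\sigma)\le\eta^{1/3}\Lambda\le CL^3\varepsilon\sqrt m.$$

Also, $\|X\|_\sigma^2\le2\operatorname{tr}\omega X^2$. The first covering estimate follows from theorem 2.2.

For the second, cover $z(T)$ by Euclidean balls of radius $r$. Then cover each ball at scale $t/2$ in the seminorm $\|\sum y_iU_i\|$. By theorems 2.2 and 2.4, the logarithm of the number of sets used is at most

$$C\Big(\frac{E^2}{r^2}+\frac{r^2\log D}{t^2}\Big).$$

For the best $r$ this is at most $CE\sqrt{\log D}/t\le CL^4m\varepsilon/t$. It remains to add $H_\infty(t/2)\le2m\varepsilon/t$, which accounts for $T$. ∎

The means of the $U_i$ are found by gradient estimation [19], as in [5, 13, 18]. In particular, the role of $\|\sum U_i^2\|$ was identified in [5]. We give the proof because we need the joint law of the errors.

**Lemma 4.4** *Let $\sum_{i\le N}U_i^2\le I$, $u=(\operatorname{tr}\rho U_i)_i$ and $s\ge1$. With $Cs\sqrt{\log D}$ queries one can produce a vector whose law is within total variation distance $1/10$ of the law of $u+g/s$.*

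**Proof:** Prepare a register $L_2(\mathbb R^N)$ in the state $\varphi(y)=(2\pi)^{-N/4}e^{-|y|^2/4}$. Suppose that we could multiply it by $e^{is\langle y,u\rangle/2}$. Measuring its Fourier transform would give $su/2+g/2$, and rescaling would give the required vector.

Let $U_y=\sum y_iU_i$. By theorem 2.4 there is $a\le C\sqrt{\log D}$ with $\Pr\{\|U_g\|>a\}\le10^{-4}$. Put $V_y=U_y/a$ if $\|U_y\|\le a$, and $V_y=0$ otherwise. Apply $W$, then a unitary dilation of $V_y$ controlled by $y$, and then $W^{-1}$. This encodes multiplication by $\operatorname{tr}\rho V_y$.

Apply theorem 2.5 with time $sa/2$ and a small constant error. The phase is the desired one outside a set of $\varphi^2$-measure at most $10^{-4}$. The resulting state is therefore within $1/10$ of the ideal state in norm, which bounds the total variation distance. ∎

The continuous register may be replaced by a sufficiently fine finite grid, with no change in the number of queries.

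## 5 Complexity Estimates

**Proof of the upper bounds in theorem 1.1:** If $B(\varepsilon)=0$, then $K\subset\varepsilon\mathbb B$ and the answer $0$ is accurate. Otherwise $B(\varepsilon)\ge\log2$, so rounding the parameters up affects only the constants.

Theorem 3.4, with $G_\sigma=K$ and $m=\lceil A(\varepsilon)+B(\varepsilon)\rceil$, gives the required bound on $S(5\varepsilon)$.

For queries, let $m=\lceil B(\varepsilon)\rceil+1$. Apply theorem 3.4 to the classes $G_\sigma$ of theorem 4.3, with accuracy $2\varepsilon$ and with $CL^6m$ in place of $m$. This uses $CmL^{16}$ copies. With probability at least $9/10$, the resulting state $\sigma$ approximates $\rho$ to within $10\varepsilon$ on $G_\sigma$.

Let $U_i$ and $z$ be the objects associated with this $\sigma$. Apply lemma 4.4 with $s=CL^{7/2}m$, at a cost of $CmL^4$ queries, and call the output $\hat u$. Since $z(T)$ is symmetric and $\ell(z(T))\le s\varepsilon$, Markov's inequality shows that, with probability at least $8/10$,

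$$\max_{O\in T}|\langle z(O),\hat u-u\rangle|\le10\varepsilon.$$

For $O\in T$, return

$$a(O)=\operatorname{tr}\sigma\Big(O-\sum_iz_i(O)U_i\Big)+\langle z(O),\hat u\rangle.$$

For any other $O\in F$, return the value at a nearest point of $T$. With probability at least $7/10$, all errors are at most $22\varepsilon$. Hence $Q(22\varepsilon)\le CmL^{16}$. ∎

### 5.1 Lower bounds

Both lower bounds use an approximate version of Nayak's dimension argument [26].

**Lemma 5.1** *Let $y_1,\dots,y_P$ be vectors with at most $4D^2$ real coordinates. Let $x$ be uniform on $\{1,\dots,P\}$, let $\xi$ be independent of $x$, and let $\Psi(x,\xi)$ be unit vectors. Suppose that:*

1. *a measurement depending on $\xi$ recovers $x$ from $\Psi(x,\xi)$ with probability at least $2/3$;*
2. *$\mathbb E|\Psi-\Psi'|^2\le1/100$, where for each $\xi$ the vector $\Psi'(x,\xi)$ is a polynomial of degree at most $d$ in $y_x$.*

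*Then $\log P\le Cd\log D$.*

**Proof:** Fix $\xi$, and let $\Pi$ be the projection onto the span of the vectors $\Psi'(x,\xi)$. Its rank is at most $k=(4D^2+1)^d$. If $(E_x)$ are the positive operators describing the measurement, then

$$\sum_x\langle\Pi\Psi,E_x\Pi\Psi\rangle\le\sum_x\operatorname{tr}\Pi E_x\le k.$$

The triangle inequality in $L_2$ gives $\sqrt{2/3}\le\sqrt{k/P}+1/10$, so $P<2k$. If $d=0$ this forces $P=1$, and if $d\ge1$ it gives the stated bound. ∎

Let $P(\delta)$ be the largest size of a $\delta$-separated set of states for the seminorm $\|X\|_K=\sup_{O\in K}|\operatorname{tr}OX|$. The supremum is unchanged if $K$ is replaced by $F$. The next proof adapts the average sensitivity bound of [29].

**Lemma 5.2** *If $\delta\ge2\varepsilon$, then $\log P(\delta)\le C(\varepsilon/\delta)Q(\varepsilon)\log D$.*

**Proof:** Let $\omega_1,\dots,\omega_P$ be $\delta$-separated states, with purifications $\psi_1,\dots,\psi_P\in\mathbb C^D\otimes\mathbb C^D$. Put $q=\lfloor\delta/(2\varepsilon)\rfloor$, and choose independent uniform indices $x_1,\dots,x_q$. The vector

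$$\phi=q^{-1/2}\sum_{a=1}^q\psi_{x_a}\otimes|a\rangle$$

purifies $\rho=q^{-1}\sum_a\omega_{x_a}$. Let the initial vector $e_0$ have its last register equal to $|0\rangle$. Then $W=I-(e_0-\phi)(e_0-\phi)^*$ is a preparation of $\rho$, and $W=W^{-1}$.

Consider a procedure with $n=Q(\varepsilon)$ queries, and postpone its measurements to the end. Its final vector $\Psi$ is a polynomial of total degree at most $2n$ in the real coordinates of $\psi_{x_1},\dots,\psi_{x_q}$.

Let $\mathcal V_d$ be the space of restrictions to $\{\psi_1,\dots,\psi_P\}$ of polynomials of degree at most $d$, and let $\mathcal V_{-1}=\{0\}$. Use the inner product of the uniform measure. Decompose $\Psi$ along the orthogonal spaces

$$\bigotimes_{a\le q}\big(\mathcal V_{d_a}\ominus\mathcal V_{d_a-1}\big).$$

Only terms with $\sum_a d_a\le2n$ occur. Their squared norms form a probability distribution, under which some $d_a$ has mean at most $2n/q$. For this $a$, the terms with $d_a>d=\lfloor200n/q\rfloor$ have total squared norm at most $1/100$.

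Changing $x_a$ alone moves $\rho$ by more than $\delta/q\ge2\varepsilon$. Thus an accurate output, together with $\xi=(x_b)_{b\ne a}$, determines $x_a$. The claim follows from lemma 5.1, since $q\ge\delta/(4\varepsilon)$. ∎

To pass from states to observables we use an entropy duality argument of the type given in [6].

**Lemma 5.3** *For every $t>0$, $\;H_\infty(t/4)\le H_\infty(t)+C\log D\,\log P(t/64)$.*

**Proof:** Put $\delta=t/64$ and $K'=2K\cap2t\mathbb B$. Let $\mathcal N$ be a maximal $\delta$-separated set of states.

A Hermitian matrix $X$ of trace norm at most one is a difference of two positive matrices of trace at most one. Adding multiples of $I$ turns both into states, and does not change their pairings with the traceless class $K$. Hence $\|X-Y\|_K\le2\delta$ for some $Y\in\mathcal N-\mathcal N$.

For each $Y\in\mathcal N-\mathcal N$, let $O_Y$ maximize $\operatorname{tr}OY$ on $K'$. For $X$ and $Y$ as above,

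$$\max_{O\in K'}\operatorname{tr}OX\le\operatorname{tr}O_YX+8\delta.$$

By separation, $K'\subset\operatorname{conv}\{O_Y\}+8\delta\mathbb B$. By random sampling, symmetrization and theorem 2.4, every point of this convex hull is within $t/8$ of an average of $\lceil C\log D\rceil$ of the $O_Y$. Therefore

$$\log N(t/4,K',\|\cdot\|)\le C\log D\,\log|\mathcal N|.$$

Finally, the intersection of $K$ with a ball of radius $t$ is contained in a translate of $K'$. ∎

**Lemma 5.4** *If $t\ge32\varepsilon$, then $H_2(t)\le C(\varepsilon/t)^2S(\varepsilon)\log D$.*

**Proof:** Fix a state $\sigma$. Let $O_1,\dots,O_P$ be a maximal $t$-separated subset, for $\|\cdot\|_\sigma$, of $\{O\in2K:\|O\|_\sigma\le4t\}$. Then

$$N(t,K,\|\cdot\|_\sigma)\le P\cdot N(2t,K,\|\cdot\|_\sigma). \tag{5.1}$$

Let $\psi\in\mathbb C^D\otimes\mathbb C^D$ purify $\sigma$, with observables acting on the first factor. The vector $v(O)=(O-\operatorname{tr}\sigma O)\psi$ is orthogonal to $\psi$ and has length $\|O\|_\sigma$.

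Add one dimension to the second factor, and fix a unit vector $\psi'$ supported there. Choose $a_x\ge0$ so that $u_x=v(O_x)/(4t)+a_x\psi'$ is a unit vector. Let $\theta\in[0,\pi/4]$ satisfy $\sin2\theta=32\varepsilon/t$, and let $\rho_x^\pm$ be the reduced states of

$$\psi_x^\pm=\cos\theta\,\psi\pm\sin\theta\,u_x.$$

The terms quadratic in $u_x$ cancel in the difference of these states, so

$$\operatorname{tr}O(\rho_x^+-\rho_x^-)=\frac{\sin2\theta}{2t}\operatorname{Re}\langle v(O),v(O_x)\rangle.$$

Taking $O=(O_x-O_y)/4\in K$ shows that the differences $\rho_x^+-\rho_x^-$ are $4\varepsilon$-separated in $\|\cdot\|_K$. By estimating both states, we can therefore recover $x$ with probability $2/3$ from

$$\Psi(x)=(\psi_x^+)^{\otimes n}\otimes(\psi_x^-)^{\otimes n},\qquad n\le CS(\varepsilon).$$

Expand $\Psi(x)$ according to the number of factors equal to $u_x$. The components are orthogonal, and their squared norms form a binomial distribution of mean $2n\sin^2\theta$. Those with more than $d=\lfloor200n\sin^2\theta\rfloor$ factors have total squared norm at most $1/100$. By lemma 5.1,

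$$\log P\le C(\varepsilon/t)^2S(\varepsilon)\log D.$$

Apply (5.1) at the scales $t,2t,4t,\dots$ and sum. ∎

**Proof of the lower bounds in theorem 1.1:** Let $t\ge32\varepsilon$. By lemmas 5.3 and 5.2,

$$H_\infty(t)\le C\log D\sum_{i\ge0}\log P(4^it/16)\le C\frac\varepsilon tQ(\varepsilon)\log^2D.$$

This is the lower bound on $Q$. The lower bound on $S$ follows from it, the inequality $S\ge Q$, and lemma 5.4. ∎

### 5.2 Copy complexity vs. query complexity

**Corollary 5.5** *Fix $p>0$ and $0<a\le1$. Suppose that $F\subset\mathbb B$ is a class of traceless observables, one of which has norm at least $a$. Assume that $H_\infty(t)\le a^{-1}t^{-p}$ for all $t>0$. If $\varepsilon\le a/100$ and $H_\infty(32\varepsilon)\ge a\varepsilon^{-p}$, then*
$$S(\varepsilon)\approx\varepsilon^{-\max\{2,p\}},\qquad Q(\varepsilon)\approx\varepsilon^{-\max\{1,p\}},$$
*up to constants depending on $a,p$ and absolute powers of $\log(D/\varepsilon)$.*

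**Proof:** The upper bounds follow from theorem 1.1, because $H_2\le H_\infty$ and both vanish for $t\ge1$. The scale $t=32\varepsilon$ gives the lower bound $\varepsilon^{-p}$.

A traceless observable of norm at least $a$ has standard deviation at least $a/2$ in the equal mixture of two extreme eigenvectors. Hence $H_\infty(a/3)\ge H_2(a/3)\ge\log2$, which gives the lower bounds $\varepsilon^{-2}$ and $\varepsilon^{-1}$. ∎

Thus, queries halve the exponent when $p\le1$. They lower it from $2$ to $p$ when $1<p<2$, and leave it unchanged when $p\ge2$.

For classes of functions, uniform $L_2$ entropy and the fat-shattering dimension each control the sample complexity. The following example shows that both fail to do so for observables.

**Example 5.6** Fix $0<t_0\le1/4$ and put $\eta=t_0^2/8$. For large $D$, random choice gives $M\ge e^{c\eta^2D}$ unit vectors whose pairwise inner products are at most $\eta$ in modulus. Let $\Pi_i$ be the corresponding projections, and let $F=\{\Pi_i-I/D\}$.

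A sum of $r$ distinct projections has norm at most $1+r\eta$. Thus, for every $\sigma$ and every $t\ge t_0$, fewer than $8/t^2$ indices satisfy $\operatorname{tr}\sigma\Pi_i>t^2/4$. All the others satisfy $\|\Pi_i\|_\sigma\le t/2$. A volume estimate in the span of the exceptional elements gives

$$H_2(t)\le8t^{-2}\log(1+4/t),\qquad t\ge t_0.$$

So $A(t_0)$ is bounded independently of $D$. Moreover, by Aaronson's bound [1], the fat-shattering dimension of $F$ at scale $t$, as a class of functions on the states, is $O(t^{-2}\log D)$.

On the other hand, the states $\Pi_i$ are $1/2$-separated in $\|\cdot\|_K$. By lemma 5.2,

$$S(1/4)\ge Q(1/4)\ge c\,t_0^4D/\log D.$$

## 6 Conclusions

Up to the factors in theorem 1.1, two parameters describe uniform estimation for every class of observables: the query complexity is $B$, and the copy complexity is $A+B$. Access to the preparation removes the term caused by sampling fluctuations. What remains is determined by the operator norm entropy of the convex hull. On the polynomial scale, the transition at $p=2$ found in [23] is the point at which queries stop improving the exponent, and a second transition appears at $p=1$.

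Some dependence on $D$ is unavoidable in a characterization by these parameters. For the $D$ coordinate projections and $\varepsilon\le1/4$, one has $B(\varepsilon)\ge c\,\varepsilon^{-1}\log D$, although $C/\varepsilon^2$ classical samples suffice. We have not optimized the logarithmic factors, and we do not decide whether $\log D$ can be removed from corollary 3.5. Our procedures search very large families, so the results give no bound on computational cost.
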